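# Exact worst-case criteria for synchronization of delayed reaction-diffusion neural networks with hybrid coupling via aperiodically intermittent pinning control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complete synchronization of reaction-diffusion neural networks with hybrid coupling on a strongly connected directed graph, one node of which is pinned intermittently. The sufficient criterion of Liu, Chen and Zhou is replaced by explicit criteria that are necessary and sufficient in the worst case. This means over all networks with given Lipschitz and coupling constants, all measurable delays with a given bound, and all schedules of a given class.

For a static coupling strength, with control widths bounded below and rest widths bounded above, the criterion is that one explicit number be less than 1. Our convergence rate strictly improves the earlier one. When the constants are such that control is needed, it is within a factor 2 of the best worst-case rate.

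We then determine exactly when a synchronizing strength exists, both for these schedules and for schedules subject only to an average control rate. These two thresholds are sharp for every graph. They are also the exact worst-case thresholds for an adaptive coupling strength, with delays allowed to exceed the control width.

## 1. Introduction

Neural networks whose states vary in space are modelled by reaction-diffusion equations, usually with transmission delays. In an array of such networks, the nodes may communicate through their states and through their spatial diffusion. This hybrid coupling was introduced in [1]. A basic problem is to drive every node to one target trajectory, and by [2] a single pinned node can be enough.

Intermittent control saves effort by switching the controller off during rest spans. For delayed networks, its analysis leads to the Halanay-type inequality

$$
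\dot y(t)\le (a-k\chi(t))\,y(t)+b\max_{t-\tau\le s\le t}y(s), \tag{1}
$$

where $\chi=1$ on control spans and $\chi=0$ on rest spans. Suppose control spans last at least $\theta$ and rest spans at most $r$. Put $\omega=\theta+r$, and let $\lambda>0$ solve $\lambda+a-k+be^{\lambda\tau}=0$. Building on [3], Liu, Chen and Zhou [4, Theorem 1] proved synchronization of the hybrid network, for cycles of length at most $\omega$, under the condition

$$
\lambda-kr/\omega>0. \tag{2}
$$

Since $\lambda$ grows only logarithmically in $k$, condition (2) fails for all large gains. Their adaptive result [4, Theorem 2] requires $\tau<\theta$.

Several other sufficient conditions are known. For small delays there is the condition $\lambda(\theta-\tau)>(a+b)r$; see [3] and [5, Lemma 1]. Delay-independent periodic stabilization was studied in [6], and Razumikhin theorems with sign-changing coefficients in [7]. Bounds on the individual widths were replaced by an average control rate in [8] and, for fractional systems, in [9]. Sufficient adaptive criteria without a relation between delay and control width appear in [10]. Most recently, Li and Li [11, Theorem 4.1], improving [12], proved exponential decay in (1) when $a-k\chi$ is uniformly negative on average and

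$$
\sup_{t\ge0}\int_0^t b\exp\Big(\int_s^t(a-k\chi)\Big)ds<1. \tag{3}
$$

The constant 1 is optimal for their general inequality, but (3) makes no use of the size of $\tau$.

In this paper we find *the exact worst-case synchronization conditions for each delay bound*. Let $a+b\ge0$, since otherwise no control is needed.

1. For given $k,\theta,r$, the exact condition is $R<1$, with $R$ given by Lemma 2. We also determine the optimal rate up to a factor of at most 2 (Theorem 1).
2. For given $\theta,r$, a synchronizing strength exists exactly when the elementary quantity $G$ in (8) is less than 1. If only the average proportion $\rho$ of rest time is bounded, one exists exactly when $\rho<\rho_c$, with $\rho_c$ given by (9) (Theorem 2).
3. The same two conditions are exact for the adaptive rule of [4], and for a rule that does not use $\tau$ (Theorem 3).

Necessity always refers to a class: when a condition fails, we exhibit a linear network of the class and a piecewise continuous delay for which synchronization fails. A particular network may synchronize under weaker conditions.

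Section 2 collects the assumptions and the scalar tools. Section 3 states the results, Section 4 evaluates them on the example of [4], and Section 5 concludes. The main proofs are in the appendices.

## 2. Preliminaries

Let $\Omega=\prod_{\iota=1}^m(-l_\iota,l_\iota)$. A single neural network is described by

$$
\partial_t w=\sum_{\iota=1}^m D_\iota\,\partial_{x_\iota}^2w+F\big(w(t,x),w(t-\tau(t),x)\big),\qquad w|_{\partial\Omega}=0. \tag{4}
$$

Here $w\in\mathbb R^n$, the matrices $D_\iota\ge0$ are diagonal, and $F(v,v')=-Cv+Ag(v)+Bh(v')+J$. The delay is any measurable function with $0\le\tau(t)\le\tau$, where $\tau>0$.

**Assumption 1.** There are $q\in\{1,2\}$, $a_0\in\mathbb R$ and $b>0$ such that, for all $v,v',z,z'\in\mathbb R^n$,

$$
q\,z^T\big(F(v+z,v'+z')-F(v,v')\big)\le a_0|z|^2+b|z|^{2-q}|z'|^q .
$$

If $C$ is diagonal and $g,h$ have Lipschitz constants $g^\star,h^\star$, one may take $q=1$, $a_0=-\lambda_{\min}(C)+\|A\|g^\star$ and any positive $b\ge\|B\|h^\star$. The constants $\alpha_1,\alpha_2$ of [4] give the case $q=2$, $a_0=\alpha_1$, $b=\alpha_2$. We call

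$$
F(v,v')=a_0v+bv' \tag{5}
$$

the *linear node*. It has the above form with $g=h=\mathrm{id}$, and it satisfies Assumption 1 with $q=1$.

The coupling matrix $\Xi=(\xi_{jj'})\in\mathbb R^{N\times N}$ is irreducible, with nonnegative off-diagonal entries and zero row sums. We allow $N=1$, $\Xi=0$. Let $p>0$ satisfy $p^T\Xi=0$ and $\sum_jp_j=1$. Put $P=\operatorname{diag}(p)$ and $\Sigma=\operatorname{diag}(\sigma,0,\dots,0)$ with $\sigma>0$, and write $\{\cdot\}^s$ for the symmetric part. The matrix $-\{P\Xi\}^s$ is the Laplacian of a connected graph. Hence, as in [2],

$$
\kappa:=\lambda_{\min}\big(\Sigma-P^{-1/2}\{P\Xi\}^sP^{-1/2}\big)>0 .
$$

A *schedule* is a sequence $0=t_0<s_0<t_1<s_1<\cdots$ tending to infinity, and $\chi$ is the indicator of $\bigcup_i[t_i,s_i]$. We consider two classes of schedules.

**Assumption 2.** There are $\theta,r>0$ with $s_i-t_i\ge\theta$ and $t_{i+1}-s_i\le r$ for all $i$. We put $\omega=\theta+r$.

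**Assumption 3.** There are $\rho\in(0,1)$ and $T_0\ge0$ with $\int_s^t\chi\ge(1-\rho)(t-s)-T_0$ for all $0\le s\le t$.

Assumption 2 includes the schedules of [4]. The *periodic schedule* is $t_i=i\omega$, $s_i=i\omega+\theta$.

For the rest of this section, $a\in\mathbb R$ and $b,k>0$. We write

$$
\bar y(t)=\max_{[t-\tau,t]}y,\qquad \nu=a+b,\qquad \mu=k-a,\qquad E(s)=\int_0^se^{av}dv .
$$

Functions in differential inequalities are continuous, and locally absolutely continuous after the initial time. The inequalities hold almost everywhere. We use the following standard comparison principle.

**Lemma 1.** Let $f\ge0$ be locally integrable. Suppose that for $t\ge t'$,

$$
\dot y\le(a-k\chi)y+b\bar y+f,\qquad \dot Y\ge(a-k\chi)Y+b\bar Y,
$$

and that $y\le Y$ on $[t'-\tau,t']$. Then $y(t)\le Y(t)+e^{(|a|+b)(t-t')}\int_{t'}^tf$ for $t\ge t'$.

*Proof.* The function $z=(y-Y)^+$ satisfies $\dot z\le|a|z+b\bar z+f$. Integrate, and apply Gronwall's inequality to $\max_{[t',t]}z$. ∎

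In particular, if $\nu\ge0$ and $y\ge0$ satisfies (1), comparison with $\bar y(s)e^{\nu(t-s)^+}$ gives

$$
\bar y(t)\le e^{\nu(t-s)}\bar y(s)\qquad(t\ge s\ge0). \tag{6}
$$

This also holds for $k=0$.

**Definition 1.** For $\delta\ge0$, let $U_\delta$ solve

$$
\dot U=(a-k\mathbf 1_{[0,\theta]})U+b\bar U\ \text{ on }[0,\omega],\qquad U(t)=e^{-\delta t}\ \text{ on }[-\tau,0]. \tag{7}
$$

Put $R(\delta)=\max_{\theta\le t\le\omega}e^{\delta t}U_\delta(t)$ and $R=R(0)$.

The right side of (7) is globally Lipschitz in the history, so $U_\delta$ exists, is unique and depends continuously on $\delta$. It is positive because $\bar U\ge U$, and nondecreasing in $\delta$ by Lemma 1. Thus $R(\delta)$ is continuous, strictly increasing and unbounded. If $R<1$, we let $\delta_*>0$ be the unique root of $R(\delta)=1$.

**Definition 2.** For $\nu\ge0$, put

$$
G=bE(\ell)\,e^{\nu(r-\ell)},\qquad \ell=\min\{r,(\tau-\theta)^+\}, \tag{8}
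$$

$$
\rho_c=1-\frac{\nu}{\eta},\qquad \eta=\min_{0<x<\tau,\ bE(x)\le1}\frac{\nu\tau-\ln(bE(x))}{\tau-x}. \tag{9}
$$

Appendix C shows that the minimum is attained and that $\eta>\nu$, so $0<\rho_c\le1$.

**Lemma 2.** Let $\nu\ge0$. Then $R(\delta)=e^{\delta\omega}U_\delta(\omega)$. If $k\le\nu$, then $R=e^{\nu\omega-k\theta}>1$. If $k>\nu$, the following hold.

(a) Define $H$ by the finite sum $H(t)=1-(k-\nu)\sum_{j\ge0}\frac{b^j}{j!}\int_0^{(t-j\tau)^+}v^je^{-\mu v}dv$. Then

$$
R=\max_{0\le s\le\min\{r,\tau\}}e^{\nu(r-s)}\Big[e^{as}H(\theta)+b\int_0^se^{a(s-v)}H(\theta+v-\tau)\,dv\Big]. \tag{10}
$$

(b) If $G<1$, then $R\le G+e^{\nu r}\big(e^{-\mu\theta}+3b/\mu\big)$.

(c) The inequality

$$
e^{ar}\Big(e^{-\mu\theta}+\frac b\mu\big(1-e^{-\mu\theta}\big)\Big)+bE(r)<1 \tag{11}
$$

implies $R<1$. For $\tau\ge\omega$ it is equivalent to $R<1$.

The proof is in Appendix A.

## 3. Main results

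### 3.1. Network model

Let the target $w^0$ solve (4). For $j=1,\dots,N$, with Dirichlet boundary conditions, consider

$$
\begin{aligned}
\partial_tw^j={}&\sum_\iota D_\iota\partial_{x_\iota}^2w^j+F\big(w^j(t,x),w^j(t-\tau(t),x)\big)\\
&+c(t)(\Gamma^1-\Gamma^2\Delta)\Big[\sum_{j'=1}^N\xi_{jj'}w^{j'}-\chi(t)\Sigma_{jj}(w^j-w^0)\Big].
\end{aligned} \tag{12}
$$

The matrices $\Gamma^1,\Gamma^2\ge0$ are diagonal. The coupling strength $c(t)\ge0$ is measurable and locally bounded. The static model of [4] is the case $c\equiv1$.

Put $e^j=w^j-w^0$ and

$$
\|e\|^2=\sum_j\|e^j\|_{L^2}^2,\qquad \|e\|_P^2=\sum_jp_j\|e^j\|_{L^2}^2 .
$$

Complete synchronization means $\|e(t)\|\to0$. As in [4], the estimates concern global solutions regular enough for Green's formula. Precisely, $e$ is continuous in $L^2$ for $t\ge-\tau$, locally absolutely continuous in $L^2$ for $t\ge0$, and in $H^2\cap H_0^1$ for almost every $t\ge0$.

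Define

$$
\Lambda=\sum_\iota\frac{\pi^2}{4l_\iota^2},\qquad d=\lambda_{\min}\Big(\sum_\iota\frac{\pi^2D_\iota}{4l_\iota^2}\Big),\qquad \gamma=\lambda_{\min}(\Gamma^1+\Lambda\Gamma^2).
$$

We assume $\gamma>0$, which permits state coupling alone or spatial coupling alone. From now on, the quantities of Section 2 are formed with

$$
a=a_0-qd\qquad\text{and, for constant }c>0,\qquad k=qc\gamma\kappa .
$$

### 3.2. Complete synchronization with a static coupling strength

Put $\epsilon=\tau/\omega$ if $\tau<\omega$, and $\epsilon=1/\lfloor\tau/\omega\rfloor$ if $\tau\ge\omega$. Thus $0<\epsilon\le1$.

**Theorem 1.** Let $c>0$ be constant.

(i) Under Assumptions 1 and 2, if $R<1$, then network (12) synchronizes exponentially:

$$
\|e(t)\|_P\le e^{-\delta_*t/q}\max_{-\tau\le s\le0}\|e(s)\|_P\qquad(t\ge0).
$$

(ii) Let $q=1$ and $\nu\ge0$. Take linear nodes with $n=1$ and the periodic schedule. Put

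$$
\varrho=R\ \text{ if }R\ge1,\qquad \varrho=e^{-(1+\epsilon)\delta_*\omega}\ \text{ if }R<1 .
$$

There is a periodic, piecewise continuous delay with the following properties.

- For $N=1$, some solution satisfies $\|e(i\omega)\|\ge\varrho^i$ for all $i\ge0$.
- For every $\Xi$ and every $\varrho'\in(0,\varrho)$, some solution satisfies $\|e(i\omega)\|\ge(\varrho')^i$ for all $i\ge0$, provided $\sigma$ is small enough and $c$ is chosen to keep $k$ fixed.

The proof is in Appendix B.

**Remark 1.** Let $q=1$ and $\nu\ge0$. By Theorem 1, all networks with constants $a,b,k$ synchronize, for all admissible delays and schedules, *if and only if* $R<1$. Moreover, the best rate valid for this class lies in $[\delta_*,(1+\epsilon)\delta_*]$. The factor $1+\epsilon$ tends to 1 both as $\tau/\omega\to0$ and as $\tau/\omega\to\infty$. Since the examples use the periodic schedule, these statements also hold for the narrower class of schedules in [4].

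**Corollary 1.** Let $a'\ge a$ and $0<k'\le k$. Suppose $\lambda>0$ solves $\lambda+a'-k'+be^{\lambda\tau}=0$, and $\delta_0:=\lambda-k'r/\omega>0$. Then $R<1$ and $\delta_*>\delta_0$.

The proof is in Appendix B.

**Remark 2.** Theorem 1 of [4] is the case $q=2$, $a'=\beta_3$, $k'=\beta$ in the notation of that paper, and it gives the rate $\delta_0/2$. Indeed, [4] uses $1/l_\iota^2$ in place of $\pi^2/(4l_\iota^2)$ and a lower bound in place of $\kappa$, so $\beta_3\ge a$ and $\beta\le k$. Hence whenever that theorem applies, Theorem 1(i) applies with a strictly larger rate.

**Remark 3.** For the periodic schedule, (11) is what the kernel condition (3) reduces to, so its sufficiency is due to [11]. Lemma 2(c) and Theorem 1 show that it is exact when $\tau\ge\omega$. For shorter delays, $R<1$ can hold although (3) fails at every gain; see Section 4.

We next ask when some strength works, and we admit schedules with only an average control rate. For $\nu\ge0$, consider the two conditions:

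- **(W)** Assumption 2 holds and $G<1$.
- **(A)** Assumption 3 holds and $\rho<\rho_c$.

**Theorem 2.** Let $\nu\ge0$.

(i) Suppose Assumption 1 holds, together with (W) or (A). Then there are $k_0,\delta>0$ such that every constant strength with $k\ge k_0$ gives $\|e(t)\|=O(e^{-\delta t/q})$. The numbers $k_0,\delta$ depend only on $(a,b,\tau,\theta,r)$ under (W), and only on $(a,b,\tau,\rho)$ under (A).

(ii) Let $q=1$ and take linear nodes, with any admissible $n,D_\iota,\Gamma^1,\Gamma^2,\Xi,\sigma$. If $G\ge1$, then for the periodic schedule there are a periodic, piecewise continuous delay and initial data such that, for *every* strength $c(t)$, the solution satisfies $\|e(i\omega)\|\ge G^i$ for all $i\ge0$.

(iii) If $\rho_c\le\rho<1$, some periodic schedule satisfies Assumption 3 and has $G\ge1$, so that (ii) applies.

The proof is in Appendix C.

**Remark 4.** If $\tau\le\theta$, then $G=0$, and any bound on the rest widths is allowed. Under (A), the required strength does not depend on $T_0$, and control spans may be arbitrarily short. Neither threshold depends on the graph or on the type of coupling.

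### 3.3. Complete synchronization with an adaptive coupling strength

Following [4], let $c(t)=\Psi(t)$ on control spans and $c(t)=1$ on rest spans. With $\Psi(0)\ge0$ and $\psi>0$, consider either of the rules

$$
\dot\Psi=\psi\chi(t)\max_{t-\tau\le s\le t}\|e(s)\|^2,\qquad\qquad \dot\Psi=\psi\chi(t)\|e(t)\|^2 . \tag{13}
$$

The first is the rule of [4]. The second needs no knowledge of $\tau$.

**Theorem 3.** Let $\nu\ge0$, and use either rule in (13).

(i) Suppose Assumption 1 holds, together with (W) or (A). Then $\Psi$ has a finite limit and $\|e(t)\|\to0$.

(ii) For the networks, schedules and delays of Theorem 2(ii) and (iii), some solution of the adaptive network does not synchronize.

The proof is in Appendix D.

**Remark 5.** The restriction $\tau<\theta$ of [4, Theorem 2] implies $G=0$. Theorem 3 shows that it can be relaxed to $G<1$, and no further in the worst case.

## 4. Numerical examples

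We evaluate the criteria on the four-node example of [4]. There $\Omega=(-4,4)$, $D_1=0.1I$, $C=\Gamma^1=\Gamma^2=I$, $g=h=\tanh$, $\tau=1.3$, and

$$
A=\begin{pmatrix}2&-0.1\\-5&3\end{pmatrix},\qquad B=\begin{pmatrix}-1.5&-0.1\\-0.2&-2.5\end{pmatrix}.
$$

Since $\|A\|<6.1$ and $\|B\|<2.53$, we may take $q=1$, $a=5.1$ and $b=2.53$. We use these same constants in every criterion.

The maximum of $\lambda/k$ over all gains is about $0.0656$, so (2) requires $r/\omega$ to be below this value. Condition (3) can be met by some gain exactly when $bE(r)<1$. The table gives the supremum of the admissible rest widths $r$, optimized over the gain and rounded.

| $\theta$ | 1.00 | 1.20 | 1.29 | 1.30 |
|---|---|---|---|---|
| Condition (2), from [4] | 0.070 | 0.084 | 0.091 | 0.091 |
| Condition (3), from [11] | 0.216 | 0.216 | 0.216 | 0.216 |
| Theorems 2 and 3 | 0.216 | 0.245 | 0.489 | $\infty$ |

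Neither the small-delay criterion nor the adaptive theorem of [4] applies to any column, because $\theta\le\tau$.

The minimum in (9) is attained near $x=0.161$, which gives $\eta\approx9.11$ and $\rho_c\approx0.163$. Thus one static strength synchronizes this network under every schedule satisfying Assumption 3 with $\rho=0.16$, whatever $T_0$ is. These thresholds are exact for the class with the stated constants. For this particular network they are sufficient.

## 5. Conclusion

For $a+b\ge0$ and arbitrary measurable delays bounded by $\tau$, we have obtained exact worst-case synchronization conditions for network (12). Under bounds on the widths, the condition is $R<1$ at a given static strength, and $G<1$ for a sufficiently large or adaptive strength. Under an average control rate, the condition for a sufficiently large or adaptive strength is $\rho<\rho_c$.

We have not determined the exact average-rate threshold at a fixed finite strength. The convergence rate in Theorem 1 is determined only up to the factor $1+\epsilon$. Necessity is not claimed for constant or slowly varying delays.

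## Appendix A: Proof of Lemma 2

On $[\theta,\omega]$ we have $\dot U_\delta\ge\nu U_\delta\ge0$, so $R(\delta)=e^{\delta\omega}U_\delta(\omega)$. If $k\le\nu$, the function $\exp(\nu t-k\min\{t,\theta\})$, extended by 1 for $t\le0$, is nondecreasing and therefore solves (7) with $\delta=0$. This gives the stated value of $R$. Now let $k>\nu$, so that $\mu>b$.

**(a)** Termwise differentiation shows that $\dot H=-\mu H+bH(t-\tau)$ for $t>0$, with $H=1$ for $t\le0$. The equation makes $H$ positive, and its formula makes it nonincreasing. Hence $\bar H(t)=H(t-\tau)$, and $U_0=H$ on $[-\tau,\theta]$.

For $\theta\le t\le\min\{\omega,\theta+\tau\}$ we have $\bar U_0(t)=\max\{H(t-\tau),U_0(t)\}$. The first entry is nonincreasing and the second is nondecreasing. For $\theta+\tau\le t\le\omega$ we have $\bar U_0=U_0$. Therefore, for some $s\in[0,\min\{r,\tau\}]$, we have $\bar U_0(t)=U_0(t-\tau_s(t))$ on $[0,\omega)$, where

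$$
\tau_s(t)=\begin{cases}\min\{t,\tau\},&0\le t<\theta+s,\\0,&\theta+s\le t<\omega.\end{cases} \tag{14}
$$

For any $s$ in this range, the expression maximized in (10) is the value at $\omega$ of the solution of

$$
\dot y=(a-k\mathbf 1_{[0,\theta]})y+by(t-\tau_s(t)),\qquad y(0)=1 .
$$

By Lemma 1 this value is at most $R$, and equality holds for the $s$ just found.

**(b)** Since $\dot H\le-\mu H+b$, we have

$$
H(t)\le\mathbf 1_{t\le0}+e^{-\mu t}\mathbf 1_{t>0}+b/\mu .
$$

Insert this into (10). For $s\ge\ell$, the term $\mathbf 1_{t\le0}$ contributes $Ge^{-b(s-\ell)}$. For $s\le\ell$ it contributes $bE(s)e^{\nu(r-s)}$, whose derivative $be^{\nu(r-s)}(1-bE(s))$ is positive because $bE(\ell)\le G<1$. So it contributes at most $G$.

For the other terms, use $e^{\nu(r-s)+a(s-v)}\le e^{\nu r}e^{-b(s-v)}$. The term with $H(\theta)$ is at most $e^{\nu r}(e^{-\mu\theta}+b/\mu)$. Each of the two remaining integrals is at most $e^{\nu r}b/\mu$.

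**(c)** The left side of (11) is $L(\omega)$, where $\dot L=(a-k\mathbf 1_{[0,\theta]})L+b$ and $L=1$ for $t\le0$. The function $L$ decreases on $[0,\theta]$ and is monotone on $[\theta,\omega]$. If $L(\omega)<1$, then $\bar L\le1$. So $L$ is a supersolution of (7), and $R\le L(\omega)<1$. If $\tau\ge\omega$, then $\bar U_0\ge1$ on $[0,\omega]$, which gives $R\ge L(\omega)$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

**Step 1: the energy inequality.** We use the Lyapunov function of [4] with the sharp Poincaré inequality

$$
\|\partial_{x_\iota}u\|_{L^2}^2\ge\frac{\pi^2}{4l_\iota^2}\|u\|_{L^2}^2\qquad(u\in H_0^1(\Omega)).
$$

By Green's formula, the diffusion term contributes at most $-d\|e\|_P^2$ to $\frac12\frac d{dt}\|e\|_P^2$. Put $\Theta=\{P(\Xi-\chi\Sigma)\}^s$, so that $\Theta\le-\kappa\chi P$. The coupling and the control contribute

$$
c(t)\int_\Omega\Big[e^T(\Theta\otimes\Gamma^1)e+\sum_\iota(\partial_{x_\iota}e)^T(\Theta\otimes\Gamma^2)\partial_{x_\iota}e\Big]dx\le-c(t)\gamma\kappa\chi\|e\|_P^2 .
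$$

By Assumption 1, and the Cauchy–Schwarz inequality if $q=1$, the reaction term contributes at most

$$
q^{-1}\big(a_0\|e\|_P^2+b\|e\|_P^{2-q}\|e(t-\tau(t))\|_P^q\big).
$$

Hence $y=\|e\|_P^q$ satisfies

$$
\dot y\le\big(a-qc(t)\gamma\kappa\chi\big)y+b\bar y . \tag{15}
$$

On $\{y=0\}$ this holds because $\dot y=0$ almost everywhere there. For constant $c$, (15) is (1).

**Step 2: proof of (i).** Write $\delta=\delta_*$, $Z(t)=e^{-\delta t}$ and $m_0=a+\delta+be^{\delta\tau}$. Then

$$
\dot Z-(a-k\chi)Z-b\bar Z=(k\chi-m_0)Z .
$$

Suppose $m_0\ge k$. Then $Z$ is a subsolution of (7), so $U_\delta\ge Z$. On $[\theta,\omega]$ we get $(U_\delta-Z)'\ge a(U_\delta-Z)+m_0Z$. Hence $U_\delta(\omega)>Z(\omega)$, which contradicts $R(\delta)=1$.

Thus $m_0<k$, and $Z$ is a supersolution on every control span. Together with $R(\delta)=1$, this gives

$$
U_\delta(t)\le e^{-\delta t}\qquad(-\tau\le t\le\omega). \tag{16}
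$$

Let $K=\bar y(0)$, and assume $y\le KZ$ on $[-\tau,t_i]$, which is true for $i=0$. By Lemma 1 the bound persists up to $t'=s_i-\theta$. On $[t',t_{i+1})\subset[t',t'+\omega]$ we have $\chi(t)=\mathbf 1_{[0,\theta]}(t-t')$. Lemma 1 and (16) then give

$$
y(t)\le Ke^{-\delta t'}U_\delta(t-t')\le Ke^{-\delta t}\qquad(t'\le t\le t_{i+1}).
$$

Induction on $i$ proves (i).

**Step 3: a worst delay.** The idea of restarting an equation with maxima at a peak also underlies the return map of [13].

Let $\varphi_k(t,s)=\exp\int_s^t(a-k\mathbf 1_{[0,\theta]})$. We construct a delay on $[0,\omega)$ with two properties. First, $t-\tau(t)$ lies in $[0,t]$ or is a negative multiple of $\omega$. Second, the solution of

$$
y(t)=\varphi_k(t,0)+b\int_0^t\varphi_k(t,s)y(s-\tau(s))\,ds\ \ (t>0),\qquad y(t)=\varrho^{t/\omega}\ \ (t\le0), \tag{17}
$$

satisfies $y(\omega)\ge\varrho$.

*Case $R\ge1$ or $\tau<\omega$.* Take the maximizing delay (14), or the zero delay if $k\le\nu$. Then $y(\omega)=R$, which settles the case $R\ge1$. If $R<1$, Lemma 1 gives $U_{\delta_*}\le e^{\delta_*\tau}U_0$. Hence $1\le e^{\delta_*(\omega+\tau)}R$, that is, $R\ge\varrho$.

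*Case $R<1$ and $\tau\ge\omega$.* Put $j(t)=\lfloor(\tau-t)/\omega\rfloor+1$ and $\tau(t)=t+(j(t)-1)\omega\in[0,\tau]$. Since $j(t)\ge1/\epsilon$,

$$
\omega+\tau-t\le(j(t)+1)\omega\le(1+\epsilon)j(t)\omega .
$$

By (16), $\bar U_{\delta_*}(t)\le e^{\delta_*(\tau-t)}$. Therefore

$$
\begin{aligned}
\frac{y(\omega)}\varrho&=\frac{\varphi_k(\omega,0)}{\varrho}+b\int_0^\omega\varphi_k(\omega,t)\varrho^{-j(t)}dt\\
&\ge e^{\delta_*\omega}\Big[\varphi_k(\omega,0)+b\int_0^\omega\varphi_k(\omega,t)e^{\delta_*(\tau-t)}dt\Big]\ge e^{\delta_*\omega}U_{\delta_*}(\omega)=1 .
\end{aligned}
$$

In both cases, extend the delay with period $\omega$.

**Step 4: proof of (ii).** Let $\phi$ be the multiple of $\prod_\iota\cos(\pi x_\iota/2l_\iota)$ with unit $L^2$ norm. For linear nodes, $w^0=0$ and $w^j=z_j(t)\phi(x)$ solve (12) whenever

$$
\dot z=\big(aI+c\gamma(\Xi-\chi\Sigma)\big)z+bz(t-\tau(t)). \tag{18}
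$$

The transition matrix $\Phi(t,s)$ of the undelayed part is entrywise nonnegative.

Let $-\hat\kappa$ be the Perron eigenvalue of $\Xi-\Sigma$, with eigenvector $\zeta>0$ normalized by $\max_j\zeta_j=1$. Put $\vartheta=\min_j\zeta_j$ and $\hat k=c\gamma\hat\kappa$, and let $\mathbf 1$ be the vector of ones. For $v\ge0$,

$$
e^{vc\gamma(\Xi-\Sigma)}\mathbf 1\ge e^{-\hat kv}\zeta\ge\vartheta e^{-\hat kv}\mathbf 1,\qquad e^{vc\gamma\Xi}\mathbf 1=\mathbf 1 .
$$

So $\Phi(t,s)\mathbf 1\ge\vartheta\varphi_{\hat k}(t,s)\mathbf 1$ for $0\le s\le t\le\omega$.

Let $y_\sigma$ solve (17) with $\varphi_k$ replaced by $\vartheta\varphi_{\hat k}$. Write (18) by variation of constants. All kernels are nonnegative, so comparison of the Picard iterates gives

$$
z(-j\omega)\ge\varrho^{-j}\mathbf 1\ \text{ for all integers }0\le j\le\tau/\omega\quad\Longrightarrow\quad z(\omega)\ge y_\sigma(\omega)\mathbf 1 . \tag{19}
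$$

Now let $\sigma\to0$ with $k$ fixed. The Perron eigenvalue of $\Xi$ is simple, so $\zeta\to\mathbf 1$ and $\vartheta\to1$. Multiplying the eigenvalue equation by $p^T$ gives

$$
\hat\kappa=\sigma p_1\zeta_1/(p^T\zeta)=\sigma p_1+o(\sigma).
$$

The matrix $-P^{-1/2}\{P\Xi\}^sP^{-1/2}$ has the simple least eigenvalue 0, with unit eigenvector $(\sqrt{p_j})_j$. First-order perturbation gives $\kappa=\sigma p_1+o(\sigma)$ as well. Thus $\hat k=k\hat\kappa/\kappa\to k$, and Gronwall's inequality gives $y_\sigma(\omega)\to y(\omega)\ge\varrho$.

For small $\sigma$ we therefore have $y_\sigma(\omega)\ge\varrho'$. Take the history $z(t)=(\varrho')^{t/\omega}\mathbf 1$. Since $(\varrho')^{-j}\ge\varrho^{-j}$, linearity, periodicity and (19) give $z(i\omega)\ge(\varrho')^i\mathbf 1$ by induction. For $N=1$ we have $\vartheta=1$ and $\hat k=k$ for every $\sigma$, so we may take $\varrho'=\varrho$. ∎

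**Proof of Corollary 1.** Put $Z(t)=\exp(-\lambda t+k'(t-\theta)^+)$. Then $\bar Z\le e^{\lambda\tau}Z$ and

$$
\dot Z=(a'-k'\mathbf 1_{[0,\theta]}+be^{\lambda\tau})Z\qquad\text{on }[0,\omega].
$$

So $Z$ is a supersolution of (7), and $Z\ge U_{\delta_0}$ because $\lambda>\delta_0$. Moreover,

$$
(Z-U_{\delta_0})'\ge(a-k\mathbf 1_{[0,\theta]})(Z-U_{\delta_0})+b(\bar Z-\bar U_{\delta_0}).
$$

The last term is nonnegative, and it is positive near $t=0$. Hence $Z>U_{\delta_0}$ on $(0,\omega]$. The function $\ln(e^{\delta_0t}Z(t))$ is convex and vanishes at $0$ and $\omega$, so it is nonpositive between them. Thus $R(\delta_0)<1$, which gives both claims. ∎

## Appendix C: Proof of Theorem 2

Part (i) follows from (15), Lemma 1 and the next lemma.

**Lemma 3.** Let $\nu\ge0$, and assume (W) or (A). There are $k_0,\delta,K>0$ such that, for every $t'\ge0$, the solution of

$$
\dot U=(a-k_0\chi)U+b\bar U,\qquad U=1\text{ on }[t'-\tau,t'],
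$$

satisfies $\bar U(t)\le Ke^{-\delta(t-t')}$ for $t\ge t'$. The numbers $k_0,\delta$ depend only on the parameters listed in Theorem 2(i).

**Proof under (W).** By Lemma 2(b), $R<1$ for some $k=k_0$. Let $t'\in[t_i,t_{i+1})$. Put $t''=t'$ if $t'\le s_i-\theta$, and $t''=t_{i+1}$ otherwise. Then $t''\le t'+\omega$, and the schedule restarted at $t''$ satisfies Assumption 2. Use (6) up to $t''$, and Step 2 of Appendix B afterwards.

**Proof under (A).** Control spans may now be arbitrarily short. We therefore work with the set of times at which $U$ is small compared with $\bar U$, and then bound the control time outside this set. Assumption 3 is invariant under forward shifts, and we use only that $\chi$ is a measurable indicator, so we take $t'=0$.

*Step 1: an auxiliary equation.* Let $f_0(u)=au+b\max\{1,u\}$. This function is Lipschitz, and $f_0(u)\ge\nu u\ge0$ for $u\ge0$. Let $Q_\varepsilon$ solve $Q'=f_0(Q)$ with $Q(0)=\varepsilon$.

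Then $Q_0(x)<Q_1(x)=e^{\nu x}$. Also $Q_0(x)=bE(x)$ until the point $x_1\le\infty$ at which it reaches 1, and $Q_0(x)=e^{\nu(x-x_1)}$ afterwards. If $\nu=0$, then $x_1=\infty$.

The function $(\nu\tau-\ln Q_0(x))/(\tau-x)$ exceeds $\nu$ on $(0,\tau)$ and tends to infinity at both ends. For $x\ge x_1$ it equals $\nu+\nu x_1/(\tau-x)$, which is increasing. So its minimum is attained at some $x_*\le x_1$. This minimum is the number $\eta$ of (9), and $\eta>\nu$.

Since $\rho<\rho_c$, we can fix $\eta'\in(0,\eta)$ with $\eta'(1-\rho)>\nu$. Then $Q_0(x)<e^{\nu\tau-\eta'(\tau-x)}$ on the closed interval $[0,\tau]$. By continuous dependence, there is $\varepsilon\in(0,1)$ with

$$
Q_\varepsilon(x)\le e^{\nu\tau-\eta'(\tau-x)}\qquad(0\le x\le\tau). \tag{20}
$$

Neither $\eta'$ nor $\varepsilon$ depends on $k_0$. Define

$$
S=\{t\ge0:U(t)\le\varepsilon\bar U(t)\},\qquad X(t)=\nu t-\ln\bar U(t).
$$

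The set $S$ is closed. The function $X$ is locally Lipschitz, vanishes at 0, and is nondecreasing by (6).

*Step 2: time spent in $S$ increases $X$.* Let $s\in S$, and scale $U$ so that $\bar U(s)=1$. On $[s,s+\tau]$, put

$$
W(t)=\max\Big\{\varepsilon,\max_{[s,t]}U\Big\},\qquad x(t)=\big|[s,t]\setminus S\big| .
$$

Then $W(s)=\varepsilon$ and $\bar U\le\max\{1,W\}$.

On $S$ we have $U\le\varepsilon\max\{1,W\}$, so $U<W$ or $W=\varepsilon$. Hence $\dot W=0$ almost everywhere on $S$. At almost every other point, either $\dot W=0$, or $W=U$ and $\dot W=\dot U\le f_0(W)$. Thus $\dot W\le\dot x\,f_0(W)$, and comparison for ordinary differential equations gives $W(t)\le Q_\varepsilon(x(t))$.

Since $\bar U(s+\tau)\le W(s+\tau)$, inequality (20) yields

$$
X(s+\tau)-X(s)\ge\eta'\,\big|S\cap[s,s+\tau]\big| .
$$

Cover $S$ by non-overlapping intervals $[s,s+\tau]$. The first starts at $\min S$, and each later one starts at the first point of $S$ at or after the end of the preceding one. At most one of them starts before $T$ and ends after $T$. Summing over those contained in $[0,T]$, we obtain

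$$
\big|S\cap[0,T]\big|\le X(T)/\eta'+\tau . \tag{21}
$$

*Step 3: control time outside $S$.* Put $u=\min\{\ln(\bar U/U),\ln(1/\varepsilon)\}$, so that $u(0)=0$. Almost everywhere outside $S$,

$$
\dot u=\nu-\dot X-(a-k_0\chi)-b\bar U/U\ge k_0\chi-\dot X-b/\varepsilon .
$$

Almost everywhere on $S$, we have $\dot u=0\ge-\dot X-b/\varepsilon$. Integration gives

$$
k_0\int_{[0,T]\setminus S}\chi\le X(T)+bT/\varepsilon+\ln(1/\varepsilon). \tag{22}
$$

*Step 4: conclusion.* Assumption 3, (21) and (22) imply

$$
\Big(\frac1{\eta'}+\frac1{k_0}\Big)X(T)\ge\Big(1-\rho-\frac b{k_0\varepsilon}\Big)T-T_0-\tau-\frac{\ln(1/\varepsilon)}{k_0}.
$$

Since $\bar U(T)=e^{\nu T-X(T)}$, we obtain $\bar U(T)\le Ke^{-\delta T}$ with

$$
\delta=\frac{1-\rho-b/(k_0\varepsilon)}{1/\eta'+1/k_0}-\nu .
$$

As $k_0\to\infty$, this tends to $\eta'(1-\rho)-\nu>0$. So $\delta>0$ for large $k_0$, and $T_0$ enters only $K$. ∎

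**Proof of (ii).** Let $\mathbf u\in\mathbb R^n$ be a coordinate vector at which the diagonal matrix defining $d$ has its least entry. Take $w^0=0$ and $w^j=z_j(t)\phi(x)\mathbf u$, with history $z=\mathbf 1$. Then $z$ solves (18), with $c=c(t)$ and with $\gamma$ replaced by the corresponding entry of $\Gamma^1+\Lambda\Gamma^2$. In particular, $z\ge0$.

Since $G\ge1$, we have $\ell>0$ and $\theta+\ell\le\tau$. Use the periodic extension of (14) with $s=\ell$, and put $Y=p^Tz$. Because $p^T\Xi=0$, the coupling drops out of the equation for $Y$ during rest spans:

$$
\dot Y=aY+bY(i\omega)\ \text{ on }(s_i,s_i+\ell),\qquad \dot Y=\nu Y\ \text{ on }(s_i+\ell,t_{i+1}).
$$

As $Y(s_i)\ge0$, it follows that $Y((i+1)\omega)\ge GY(i\omega)$. Hence $\|e(i\omega)\|\ge Y(i\omega)\ge G^i$. ∎

**Proof of (iii).** Take $x_*$ from Step 1, and put $\theta=\tau-x_*$, $\omega=\theta/(1-\rho)$ and $r=\rho\omega$. This periodic schedule satisfies Assumption 3 with $T_0=\omega$.

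From $bE(x_*)\le1$ we get $\eta\ge\nu\tau/(\tau-x_*)$, so $\rho\ge\rho_c\ge x_*/\tau$. Therefore $\omega\ge\tau$ and $\ell=x_*$. Finally,

$$
\ln G=(\nu\tau-\eta\theta)+\nu(\omega-\tau)=\omega\big(\nu-\eta(1-\rho)\big)\ge0 .
$$

This completes the proof of Theorem 2. ∎

## Appendix D: Proof of Theorem 3

**(i)** We follow the usual scheme of high-gain adaptive control [14]: first bound the gain, then treat the missing feedback as an input. Take $k_0,\delta,K$ from Lemma 3.

The function $\Psi$ is nondecreasing. Suppose $q\gamma\kappa\Psi(t')\ge k_0$ for some $t'$. Then (15) and Lemmas 1 and 3 show that $e$ decays exponentially, so $\Psi$ is bounded by (13). Otherwise $\Psi<k_0/(q\gamma\kappa)$ for all time. In both cases $\Psi$ converges, and either rule gives

$$
\int_0^\infty\chi\|e\|^2dt<\infty .
$$

Let $y=\|e\|_P^q$ and $f=k_0\chi y$. For each fixed $T$ we have $\int_t^{t+T}f\to0$ as $t\to\infty$, using the Cauchy–Schwarz inequality if $q=1$. By (15),

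$$
\dot y\le ay+b\bar y=(a-k_0\chi)y+b\bar y+f .
$$

Choose $T\ge\tau$ with $Ke^{-\delta T}\le\frac12$. Lemmas 1 and 3 give

$$
\bar y(t+T)\le\tfrac12\bar y(t)+e^{(|a|+b)T}\int_t^{t+T}f .
$$

Hence $\bar y(jT)\to0$ as $j\to\infty$, and (6) gives $y(t)\to0$.

**(ii)** For solutions of the form used in the proof of Theorem 2(ii), the adaptive network reduces to a locally Lipschitz delay system for $(z,\Psi)$. Its solution has $z\ge0$, and $Y=p^Tz$ satisfies $\dot Y\le aY+b\bar Y$. Thus $z$ and $\Psi$ are bounded on bounded intervals, and the solution is global. Theorem 2(ii), applied to the resulting strength $c(t)$, gives $\|e(i\omega)\|\ge1$ for all $i$. ∎
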